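\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\renewcommand{\hat}{\widehat}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Dn}{\mathcal{D}_n}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\fj}{^{[-j]}}
\newcommand{\ER}{\mathrm{ER}}
\newcommand{\CV}{\mathrm{CV}}

\title{Model Averaging versus Model Selection for Support Vector Machine:\\
The Exact Gap in Error Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model averaging has been put forward as an alternative to selecting the covariates of a support vector machine (SVM). Its theory compares the hinge risk of one average with that of other averages, and does not say whether averaging misclassifies less often than selection, or by how much. We answer this question for the two-class Gaussian model with independent covariates and $p/n\to\infty$. We screen the covariates, fit nested SVMs and weight them by cross-validation. For every symmetric distribution of the effects and every choice of the SVM penalties, the resulting classifier asymptotically attains the Bayes error $\Phi(-\rho_n)$, where $\rho_n$ is the norm of the posterior mean. The best single SVM has error at most $\Phi\{-2\rho_n/\sqrt{\log(p/n)}\}$ asymptotically. This bound is exact, constant included: there are sparse effects for which it is not improved by any choice of subset, loss, ridge penalty and intercept. In particular, the error of averaging can tend to zero while no selection method does better than a coin toss.
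\end{abstract}

\section{Introduction}

When a support vector machine (SVM) is applied to data with many more covariates than observations, one has to decide which covariates to use. The usual approach is to settle on one subset. This may be done by recursive elimination (Guyon et al., 2002), by an $L_1$ penalty (Zhu et al., 2004), or by an information criterion (Claeskens et al., 2008; Zhang et al., 2016).

Following the frequentist model averaging programme of Hansen (2007), Zou et al.\ (2021) proposed instead to rank the covariates, fit SVMs to nested subsets, and average the fits with weights chosen by cross-validation (CV). They proved that the hinge risk of this average is asymptotically that of the best convex combination of the candidates. Their theorem treats the candidates as given, each with $O(n^{\kappa})$ covariates for some $\kappa<1/5$. Optimality results of this type were also obtained by Yuan et al.\ (2021), by Wan et al.\ (2025) for general losses and high-dimensional candidates, and by Liu et al.\ (2026) for a smoothed SVM. The case for averaging, however, is that it \emph{classifies better than selection}. For the SVM, the evidence for this has been numerical.

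The two strategies have been compared theoretically in least squares regression. For nested models, Peng and Yang (2022) and Cui and Yang (2026) determined when averaging removes a non-vanishing fraction of the risk of the best model. In that setting the two oracle risks stay within a constant factor of each other. In the Gaussian classification model studied here, Fan and Fan (2008), Donoho and Jin (2009), Jin (2009) and Ingster et al.\ (2009) analysed selection by thresholding and the limits of classification. In the rare and weak model, thresholding attains the optimal phase diagram. Both literatures thus suggest that averaging has little to add to a well-chosen subset. We show that it can add an unbounded amount, and we find that amount.

We make two contributions. First, we prove that a cross-validated average of screened SVMs attains the smallest misclassification error of \emph{any} classifier, to within $o(1)$. The screening step is part of the analysis, the candidates range in size from $1$ to $p$, and the SVM penalties are arbitrary. Second, we determine exactly how far selection can fall behind. On the scale of the normal quantile of the error rate, the largest gain from averaging is the factor $\frac12\sqrt{\log(p/n)}$. The lower bound covers all $2^p$ subsets, chosen in any data-dependent way.

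Several ingredients come from earlier work. Weights that are nonnegative but need not sum to one were used by Breiman (1996) and Ando and Li (2014). Ambroise and McLachlan (2002) stressed that screening must be repeated within each fold. Priv\'e et al.\ (2019) found empirically that stacking thresholded genetic scores improves on the best threshold. Our benchmark, the posterior mean classifier, is the target of the empirical Bayes rules of Efron (2009), Greenshtein and Park (2009) and Dicker and Zhao (2016). The SVM direction is known to reduce to the mean difference under a heavy penalty (Carmichael and Marron, 2017) or in very high dimension (Hall et al., 2005). Our Lemma~\ref{lem:align} shows that after screening this happens for every penalty and every model size. Lower bounds for learners confined to the span of the data are due to Ng (2004) and Warmuth and Vishwanathan (2005); ours allows an arbitrary selection step first.

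Section~\ref{sec:setup} describes the method, Section~\ref{sec:theory} states the results, and Section~\ref{sec:conc} discusses their scope. All proofs are in the Appendix.

\section{Model setup and estimation method}\label{sec:setup}

\subsection{SVM and model averaging}

Let $\Dn=\{(x_i,y_i)\}_{i=1}^n$, with $x_i\in\R^p$ and $y_i\in\{-1,1\}$. Write $z_i=y_ix_i$ and $\hat\mu=n^{-1}\sum_iz_i$. We rank the covariates by decreasing $|\hat\mu_l|$. This is the order in which the one-covariate $L_1$ penalised SVMs become non-zero as the penalty is lowered. For $s=1,\dots,p$, let $\mathcal M_s$ contain the first $s$ covariates, and let
\begin{equation}\label{eq:svm}
\hat\beta_s=\arg\min_{\beta:\ \mathrm{supp}(\beta)\subset\mathcal M_s}
\Big\{\frac1n\sum_{i=1}^n(1-z_i\T\beta)_++\frac{\lambda_s}2\|\beta\|^2\Big\},
\qquad u_s=\frac{\hat\beta_s}{\|\hat\beta_s\|}.
\end{equation}
The penalties $\lambda_s>0$ are non-random and may depend on $n$ and $s$ in any way. We omit the intercept because the two classes will be symmetric about the origin. In our model $\hat\beta_s\ne0$ almost surely. The model average estimator is
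\[
\hat\beta(w)=\sum_{s=1}^pw_su_s,\qquad w\in[0,\infty)^p .
\]
A new observation $x$ is classified by the sign of $x\T\hat\beta(w)$, or by a coin toss if $\hat\beta(w)=0$. Only the direction matters. For $w\ne0$ we therefore obtain exactly the classifiers $\mathrm{sign}(x\T\sum_sw_s'\hat\beta_s)$ with $w'$ in the unit simplex $\mathcal W$.

\subsection{Weight choice criterion}

Let $\mathcal A(1),\dots,\mathcal A(J)$ be disjoint blocks of $M_n=\lfloor n/J\rfloor$ observations. The procedure has three steps.
\begin{description}
\item[Step 1.] For each $j$, remove block $j$, rank the covariates afresh, and solve \eqref{eq:svm} on the remaining data. Denote the unit vectors by $u_s\fj$, and put $\hat\beta\fj(w)=\sum_sw_su_s\fj$.
\item[Step 2.] Let $\hat w$ be any minimiser over $[0,\infty)^p$ of
\[
\CV(w)=\frac1{JM_n}\sum_{j=1}^J\sum_{i\in\mathcal A(j)}\{1-z_i\T\hat\beta\fj(w)\}_+ .
\]
\item[Step 3.] Classify with the full-sample estimator $\hat\beta(\hat w)$.
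\end{description}
Step 2 is a linear programme, so a minimiser exists. The criterion and the refitting step follow Zou et al.\ (2021). The differences are that we screen marginally and within the folds, keep all $p$ nested models, normalise the candidates, leave the sum of the weights free, and let $J$ grow.

\section{Theoretical justification}\label{sec:theory}

\subsection{Notations and technical conditions}

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Put $\ell=\log p$ and $L=\log(p/n)$.

\begin{condition}\label{c:gauss}
Given $\mu\in\R^p$, the observations are independent, $\Pr(y_i=1)=1/2$, and $x_i\mid y_i\sim N(y_i\mu,I_p)$.
\end{condition}
\begin{condition}\label{c:prior}
The effects $\theta_l=\sqrt n\,\mu_l$, $l=1,\dots,p$, are independent draws from a symmetric distribution $G_n$.
\end{condition}
\begin{condition}\label{c:dim}
$p/n\to\infty$ and $\log p=o(n^{1/4})$.
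\end{condition}
\begin{condition}\label{c:folds}
$J/\ell^2\to\infty$ and $M_n/\ell^2\to\infty$.
\end{condition}

Condition~\ref{c:gauss} is the model of Donoho and Jin (2009). It is also the discriminant analysis design of Zou et al.\ (2021) with the correlations removed. In Condition~\ref{c:prior}, $G_n$ is unknown and may change with $n$. It need not be sparse or have any moments. Condition~\ref{c:dim} allows $p$ to grow faster than any power of $n$, and under it $J=\lfloor\sqrt n\rfloor$ satisfies Condition~\ref{c:folds}.

The error rate $\ER$ of a classifier is the probability, given $\Dn$ and $\mu$, that it misclassifies a new observation. For the classifier $\mathrm{sign}(x\T\beta)$ it equals $\ER(\beta)=\Phi(-\beta\T\mu/\|\beta\|)$. The \emph{Bayes error} $\ER_n^*$ is the infimum of $\E(\ER)$ over all classifiers, linear or not, that are built from $\Dn$ and $G_n$. Write
\[
t_l=\sqrt n\,\hat\mu_l,\qquad m(t)=\E(\theta_l\mid t_l=t),\qquad
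\bar\mu=\E(\mu\mid\Dn)=n^{-1/2}\{m(t_l)\}_{l\le p},\qquad \rho_n=\|\bar\mu\|.
\]

A \emph{selection rule} is a classifier $\mathrm{sign}(\beta_0+x\T\beta)$ with
\begin{equation}\label{eq:sel}
\beta_l=\mathbf 1(l\in S)\sum_{i=1}^n\alpha_iz_{il},\qquad l=1,\dots,p,
\end{equation}
where $S\subset\{1,\dots,p\}$, $\alpha\in\R^n$ and $\beta_0$ are arbitrary measurable functions of $\Dn$, and may depend on $G_n$. By the representer theorem, this covers the SVM, and ridge penalised minimisation of any other loss, on any subset and with any tuning. It covers the hard thresholded mean difference. Since any $n$ columns of the design are almost surely linearly independent, it also covers every linear classifier with at most $n$ non-zero slopes. Examples are the basic solutions of the $L_1$ penalised SVM, and averages of nested models of size at most $n$.

Finally, write the restriction of $\hat\mu$ to $\mathcal M_s$ as $a_se_s$, where $a_s>0$ and $\|e_s\|=1$, and set
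\[
\Gamma^2=\sum_{i\in\mathbb Z}\max\{\|u_s-e_s\|^2:\ 2^i\le a_s<2^{i+1}\},\qquad \max\emptyset=0 .
\]

\subsection{Theoretical results}

\begin{lemma}\label{lem:align}
Under Conditions \ref{c:gauss}--\ref{c:dim}, $\E\Gamma^2\to0$ and $\max_{s\ge n}\|\hat\beta_s\|=o_p(1)$.
\end{lemma}

Thus each screened SVM points along the screened mean, whether or not its training data are separable. The deviations remain negligible when added over all scales of $a_s$, which is what allows the candidates to be combined.

\begin{lemma}\label{lem:bayes}
Under Conditions \ref{c:gauss}--\ref{c:dim}, $\ER_n^*\ge\E\Phi(-\rho_n)-o(1)$.
\end{lemma}

\begin{theorem}\label{thm:avg}
Under Conditions \ref{c:gauss}--\ref{c:folds},
\[
\ER\{\hat\beta(\hat w)\}=\Phi(-\rho_n)+o_p(1)\qquad\text{and}\qquad
\E\,\ER\{\hat\beta(\hat w)\}-\ER_n^*\to0 .
\]
\end{theorem}

The comparison here is with all classifiers, including those that know $G_n$. As $G_n$ and the penalties are arbitrary sequences, the convergence is uniform over both. The next theorem gives the corresponding limit for selection.

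\begin{theorem}\label{thm:sel}
Assume Conditions \ref{c:gauss}--\ref{c:dim}.
\begin{enumerate}
\item[(i)] For every $G_n$ there is an index $\hat s$, depending on $\Dn$ and $G_n$, such that
\[
\ER(\hat\beta_{\hat s})\le\Phi\Big(-\frac{2\rho_n}{\sqrt{\log(p/n)}}\Big)+o_p(1).
\]
\item[(ii)] For every sequence $1\le r_n\le L$ there are symmetric distributions $G_n$, with $G_n(\{0\})\to1$ and $\rho_n/r_n\to1$ in probability, under which every selection rule satisfies
\[
\ER\ge\Phi\Big(-\frac{2\rho_n}{\sqrt{\log(p/n)}}\Big)-o_p(1).
\]
\end{enumerate}
\end{theorem}

The distribution in part (ii) is an explicit spike and slab. Its slab has density
\begin{equation}\label{eq:prior}
\epsilon\,|\theta|^{-1/2}\phi(\theta)\,\mathbf 1(d\le|\theta|\le T-d),
\qquad T=\sqrt{L/2},\quad d=L^{1/4},\quad \epsilon^2=\frac{2\sqrt{2\pi}\,n\,r_n^2}{pL},
\end{equation}
and the remaining mass is at zero. Heuristically, every doubling of the model size between $n$ and $p$ then brings the same amount of information. A single model can use only a bounded number of these layers effectively, whereas an average uses them all. Taking $r_n=L^{1/4}$ in the two theorems gives the following.

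\begin{corollary}\label{cor}
Assume Conditions \ref{c:gauss}--\ref{c:folds}, with $G_n$ given by \eqref{eq:prior} and $r_n=L^{1/4}$. Then $\ER\{\hat\beta(\hat w)\}\to0$ in probability, while every selection rule has $\ER\ge1/2-o_p(1)$.
\end{corollary}

The same example shows why we free the sum of the weights and let $J$ grow. Let $R_n(\beta)$ be the hinge risk of $\beta$ on a new observation, given $\Dn$ and $\mu$.

\begin{proposition}\label{prop}
Assume Conditions \ref{c:gauss}--\ref{c:dim}, with $G_n$ as in Corollary~\ref{cor}.
\begin{enumerate}
\item[(i)] $R_n(\hat\beta_p)\big/\inf_{w\in\mathcal W}R_n(\sum_sw_s\hat\beta_s)\to1$ in probability.
\item[(ii)] If $J$ is fixed, the Bayes error based on $n-M_n$ observations tends to $1/2$.
\end{enumerate}
\end{proposition}

By (i), the unscreened SVM is asymptotically optimal in hinge risk over the simplex. Yet it does no better than a coin toss, and the same simplex contains a classifier whose error tends to zero. Optimality in hinge risk over $\mathcal W$ therefore gives no guarantee on the error rate in this regime. By (ii), with five or ten folds, none of the classifiers that CV evaluates would beat a coin toss.

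\section{Concluding remarks}\label{sec:conc}

In high-dimensional Gaussian classification, a cross-validated average of screened SVMs attains the Bayes error. Selection can lose a factor of $\frac12\sqrt{\log(p/n)}$ in the normal quantile of the error, and asymptotically no more. The results are limit theorems and this factor grows slowly, so we make no claim about the size of the gain in a given sample. Unlike the theorem of Zou et al.\ (2021), our results assume a particular distribution for the covariates. Correlated covariates, for which the marginal ranking is itself inefficient, and unbalanced classes remain open.

\appendix
\section{Appendix}

Limits are taken as $n\to\infty$, and $n$ is assumed large. The letters $c,C$ denote positive constants that may change from line to line, $g$ is a standard normal variable or vector, and ``whp'' means with probability tending to one.

Let $\Xi$ be an $n\times s$ standard Gaussian matrix. For a compact set $\mathcal T\subset\R^n$ whose elements have norm at most $\sigma$, put $\omega(\mathcal T)=\E\max_{v\in\mathcal T}v\T g$. The comparison theorems of Gordon (1985, 1988) and Gaussian concentration give, for $x>0$,
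\begin{equation}\label{eq:G1}
\Pr\Big\{\sup_{\|u\|=1}\Big|\max_{v\in\mathcal T}v\T\Xi u-\omega(\mathcal T)\Big|>\sigma(\sqrt s+x)\Big\}\le2e^{-x^2/2}.
\end{equation}
If all elements of $\mathcal T$ have norm exactly $\sigma$, they also give
\begin{equation}\label{eq:G2}
\Pr\Big\{\min_{v\in\mathcal T}\|\Xi\T v\|<\sigma(\sqrt{s-1}-x)-\omega(\mathcal T)\Big\}\le e^{-x^2/2}.
\end{equation}

Let $t_{(1)}\ge\dots\ge t_{(p)}$ be the ordered $|t_l|$, so that $na_s^2=\sum_{l\le s}t_{(l)}^2$. For $s\le p/4$, define $b_s\ge1$ by $2\Phi(-b_s)=0.6\sqrt{s/p}$. Then $b_s^2\ge c\log(ep/s)$ and $\Pr(|t_l|\ge b_s)\ge2\Phi(-b_s)\ge1.2s/p$. By Chernoff's bound, $\Pr(t_{(s)}<b_s)\le e^{-c\sqrt p}$. Hence, with probability at least $1-pe^{-c\sqrt p}$,
\begin{equation}\label{eq:order}
t_{(\lfloor p/4\rfloor)}\ge1\qquad\text{and}\qquad na_s^2\ge c\,s\log(ep/s)\quad\text{for all }s\le p .
\end{equation}

\subsection{Proof of Lemma \ref{lem:align}}

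Since $a_1\le a_s\le\sqrt p\,a_1$, the sum defining $\Gamma^2$ has at most $C\ell$ non-zero terms, each at most $4$. We may therefore condition on $(\mu,\hat\mu)$ and assume \eqref{eq:order}. Fix $s$ and drop it from $a_s,e_s,u_s$. The matrix whose rows are the $z_i\T$, restricted to $\mathcal M_s$, is $Z=a\mathbf 1e\T+W$. The residuals are independent of $(\mu,\hat\mu)$, so $W$ is distributed as $P\Xi$ with $P=I_n-\mathbf 1\mathbf 1\T/n$.

\medskip\noindent\emph{Step 1: optimality conditions.}
For real $k\in[1,n]$, let $\Pi_k$ be the set of probability vectors in $\R^n$ with entries at most $1/k$. Let $V_k(v)=\max_{\pi\in\Pi_k}(-\pi\T Wv)$. This is nonnegative and nonincreasing in $k$.

We have $n\lambda_s\hat\beta_s=Z\T\alpha$ for some $\alpha\in[0,1]^n$, with $\alpha_i=1$ if $z_i\T\hat\beta_s<1$ and $\alpha_i=0$ if $z_i\T\hat\beta_s>1$. Put $\pi=\alpha/\sum_i\alpha_i$ and $k=\max(1,\sum_i\alpha_i)$. Then $\pi$ attains the maximum in $V_k(u)$, and $Z\T\pi=Du$ for some $D>0$. This is the reduced convex hull form of the SVM (Bennett and Bredensteiner, 2000). Inner products with $u$ and $e$ give
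\[
D=a\,u\T e-V_k(u),\qquad D\ge D\,u\T e=a+\pi\T We .
\]
In particular $D\le a$. Since $W\T\pi=Du-ae$, we obtain
\begin{equation}\label{eq:kkt}
V_k(u)\le a,\qquad \|W\T\pi\|\le2a,\qquad \tfrac12a\|u-e\|^2\le-\pi\T We-V_k(u).
\end{equation}

Put $q=s+\log n$ and $\sigma_k^2=1/k-1/n$. The elements of $P\Pi_k$ have norm at most $\sigma_k$. Let $v_k=\omega(\Pi_k)$; for integer $k$ this is the expected mean of the $k$ largest of $n$ standard normals. By the usual bound for normal order statistics, and by concavity of $k\mapsto kv_k$,
\[
v_k\ge\sqrt{2\log(n/k)}-C,\qquad v_k\ge c(1-k/n).
\]
Apply \eqref{eq:G1} with $x=2\sqrt q$ for each integer $k$. Outside an event of probability $2e^{-2s}/n$,
\begin{equation}\label{eq:cvar}
|V_k(v)-v_k|\le3\sigma_k\sqrt q\qquad\text{for all }k\in[1,n]\text{ and }\|v\|=1 .
\end{equation}
Non-integer $k$ are covered because $kV_k$ and $kv_k$ are linear between integers and $k\sigma_k$ is concave. As $-\pi\T We\le V_k(e)$, \eqref{eq:kkt} and \eqref{eq:cvar} give
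\begin{equation}\label{eq:gap}
a\|u-e\|^2\le12\sigma_k\sqrt q .
\end{equation}
Now fix a large constant $K$.

\medskip\noindent\emph{Step 2: models with $a\le K$.}
By \eqref{eq:order} and $p/n\to\infty$, we have $q/n\le\min(Ca^2,\varepsilon_n)$, for a sequence $\varepsilon_n\to0$ that depends on $K$ but not on $s$. Choose $c_K>0$ such that $v_{c_Kn}\ge K+1$. Then $V_{c_Kn}(u)>K$ by \eqref{eq:cvar}, so \eqref{eq:kkt} forces $k\ge c_Kn$. It follows that
\[
c(1-k/n)\le v_k\le a+3\sigma_k\sqrt q\le C_Ka,
\]
and hence $\sigma_k^2\le C_Ka/n$. By \eqref{eq:gap},
\[
\|u-e\|^2\le C_K\sqrt{q/(na)}\le C_K\min\big(\sqrt a,\sqrt{\varepsilon_n/a}\big).
\]
The sum of the right side over dyadic values of $a$ is at most $C_K\varepsilon_n^{1/4}$.

\medskip\noindent\emph{Step 3: models with $a>K$.}
We show that, outside a further event of probability $C(a+s)^{-2}$,
\begin{equation}\label{eq:large}
\|u-e\|^2\le C\sqrt{\log a}\,/a,
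\end{equation}
where $C$ does not depend on $K$. If $k\ge q$, this follows from \eqref{eq:gap}. Suppose $k<q$, and put $\tau=\{2\log_+(n/s)\}^{1/2}$. If $q\le n$, then
\[
V_k(u)\ge V_q(u)\ge v_q-3\ge\tau-C,
\]
as is seen by treating $s\ge\log n$ and $s<\log n$ separately. If $q>n$, then $\tau\le C$, so again $V_k(u)\ge\tau-C$. By \eqref{eq:kkt}, $\tau\le a+C$.

Let $b=12a/\sqrt s$, and let $\mathcal B$ be the set of probability vectors $\pi'$ with $\|P\pi'\|\le b$. Each has relative entropy at most $\log(n\|\pi'\|^2)\le\log(1+nb^2)$ with respect to the uniform vector. The Gibbs variational inequality then gives
\[
\omega(\mathcal B)\le\{2\log(1+nb^2)\}^{1/2}\le\tau+C\sqrt{\log a}\le2a .
\]
We claim that $\pi\in\mathcal B$. This is trivial if $b\ge1$, so let $s>144a^2$. If $\pi\notin\mathcal B$, mix $\pi$ with the uniform vector to get $\pi'$ with $\|P\pi'\|=b$. Since $W\T\mathbf 1=0$, we have $\|W\T\pi'\|\le2a$. But by \eqref{eq:G2} with $x=\sqrt s/2$, every such $\pi'$ has $\|W\T\pi'\|\ge5a-2a$, outside an event of probability $e^{-s/8}\le C(a+s)^{-2}$. This proves the claim.

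By Gaussian concentration of $\max_{\pi'\in\mathcal B}(-\pi'^{\mathrm T}We)$, outside an event of probability $(a+s)^{-2}$,
\begin{equation}\label{eq:piW}
-\pi\T We\le\omega(\mathcal B)+2\min(b,1)\sqrt{\log(a+s)}\le\tau+C\sqrt{\log a}.
\end{equation}
With \eqref{eq:kkt} and $V_k(u)\ge\tau-C$, this proves \eqref{eq:large}.

\medskip\noindent\emph{Step 4: conclusion.}
The exceptional probabilities sum over $s$ to at most $C/n+C/K$. Therefore $\limsup\E\Gamma^2\le C\sqrt{\log K}/K$, and $K$ is arbitrary.

For $s\ge n$ we have $k<q$, $\tau=0$ and $a^2\ge cL\to\infty$. Then \eqref{eq:piW} gives $D\ge a/2$. Since $D\|\hat\beta_s\|=\pi\T Z\hat\beta_s\le1$, whp $\|\hat\beta_s\|\le2/a_s$ for all $s\ge n$. \qed

\subsection{Proof of Lemma \ref{lem:bayes}}

\noindent\emph{Step 1: the posterior.}
Given $\Dn$, the $\theta_l$ are independent. The law of $\theta_l$ is $\nu(d\theta)\propto e^{-(\theta-t)^2/2}G_n(d\theta)$ with $t=t_l$. Its mean $m(t)$ is odd and nondecreasing. Because $\E e^{(\theta_l-t_l)^2/4}=\sqrt2$, whp $\int e^{(\theta-t)^2/4}d\nu\le p^2$ for every $l$. We work on this event and on \eqref{eq:order}. With $B=10\sqrt\ell$,
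\begin{equation}\label{eq:tail}
\int_{|\theta-t|>B}(1+|\theta-t|^3)\,e^{(\theta-t)^2/16}\,d\nu\le Cp^2e^{-B^2/8}\le p^{-10}.
\end{equation}
Let $\nu_B$ be $\nu$ conditioned on $|\theta-t|\le B$. By \eqref{eq:tail}, its mean is within $p^{-5}$ of $m(t)$. Put $m^+(t)=m\{\max(|t|,1)\}$. We claim that
\begin{equation}\label{eq:var}
\mathrm{var}(\nu_B)\le CB\,m^+(t).
\end{equation}
If $|t|>2B$, then $m^+(t)\ge B/2$ and $\mathrm{var}(\nu_B)\le B^2$. If $|t|\le2B$, then $\theta^2\le(3B+1)\theta\tanh\theta$ on the support of $\nu_B$. It then suffices to show that $\int\theta\tanh\theta\,d\nu\le m^+(t)$. By the symmetry of $G_n$, $m(|t|)=\int\theta\tanh(\theta|t|)\,d\nu$, which settles the case $|t|\ge1$. The posterior law of $|\theta|$ is proportional to $\cosh(\theta t)e^{-\theta^2/2}G_n(d\theta)$, and has a monotone likelihood ratio in $|t|$. So for $|t|<1$ the integral is at most its value $m(1)$ at $t=1$. This proves \eqref{eq:var}.

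\medskip\noindent\emph{Step 2: the predictive laws.}
Let $\xi$ have the posterior law of $\mu-\bar\mu$. Given $\Dn$, a new covariate vector is distributed as $\bar\mu+\xi+g$ in one class and as $-\bar\mu-\xi+g$ in the other. The smallest possible error is $(1-\mathrm{TV})/2$, where $\mathrm{TV}$ is the total variation distance between these laws. By the triangle inequality, and since convolution does not increase this distance,
\[
\mathrm{TV}\le\mathrm{TV}(\bar\mu+g,-\bar\mu+g)+\mathrm{TV}(\xi+g,-\xi+g).
\]
The first term is $1-2\Phi(-\rho_n)$.

For the second, let $f_\pm$ be the density of $\pm\xi_l+g_l$, and let $\xi_l'$ be an independent copy of $\xi_l$. Expectations in the next display are posterior expectations. Jensen's inequality gives $f_+\ge\phi\,e^{-\E\xi_l^2/2}\ge\phi/2$. Using $\E\xi_l=0$ and $|\sinh x-x|\le|x|^3\cosh(x)/6$, and then \eqref{eq:tail} and \eqref{eq:var},
\[
\int\frac{(f_+-f_-)^2}{f_+}\le8\,\E\sinh(\xi_l\xi_l')
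\le C\big(\E|\xi_l|^3e^{\xi_l^2/2}\big)^2\le\frac C{n^3}\{\ell\,m^+(t_l)+p^{-4}\}^2 .
\]
By \eqref{eq:order}, $\sum_lm^+(t_l)^2\le Cn\rho_n^2$. The Kullback--Leibler divergence is additive over $l$ and is bounded by the $\chi^2$ divergence. Pinsker's inequality therefore bounds the second term by $C(1+\rho_n)\ell/n$. So whp the posterior error of every classifier is at least $\{\Phi(-\rho_n)-C(1+\rho_n)\ell/n\}_+$. This is $\Phi(-\rho_n)-o(1)$ uniformly in $\rho_n$. \qed

\subsection{Proof of Theorem \ref{thm:avg}}

For $w\ge0$ define
\[
Q_s=e_s\T\bar\mu\ge0,\qquad A(w)=\sum_sw_sQ_s,\qquad N(w)=\Big\|\sum_sw_se_s\Big\|.
\]
A superscript $[-j]$ marks a quantity computed without block $j$. This applies also to the posterior mean in $Q_s\fj$.

For $s\le s'$ we have $e_s\T e_{s'}=a_s/a_{s'}$. Hence $N(w)^2\ge\frac12\sum_i(\sum_{s:\,2^i\le a_s<2^{i+1}}w_s)^2$, and the Cauchy--Schwarz inequality gives
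\begin{equation}\label{eq:cone}
\sum_sw_s\le C\sqrt\ell\,N(w),\qquad \big|\|\hat\beta(w)\|-N(w)\big|\le\sqrt2\,\Gamma N(w).
\end{equation}

Next, $\E\|\mu-\hat\mu\|_\infty^2\le C\ell/n$, and by Jensen's inequality $\E\|\mu-\bar\mu\|_\infty^2\le C\ell/n$ as well. Given $\Dn$, the coordinates of $\mu-\bar\mu$ are independent and centred. Thus
\begin{equation}\label{eq:one}
v\T(\mu-\bar\mu)=o_p(1)\quad\text{for any $\Dn$-measurable unit vector }v .
\end{equation}
Nemirovski's inequality (B\"uhlmann and van de Geer, 2011, Lemma 14.24) states that $\E\max_{s\le p}(\sum_lX_{sl})^2\le8\log(2p)\,\E\max_s\sum_lX_{sl}^2$ for independent centred vectors $(X_{sl})_{s\le p}$. It yields $\E\max_s\{e_s\T(\mu-\bar\mu)\}^2\le C\ell^2/n$.

Let $u_s^\perp=u_s-(u_s\T e_s)e_s$. The SVM is equivariant under rotations. Given $(\mu,\hat\mu)$, the vector $u_s^\perp$ is therefore spherically symmetric in a space of dimension $s-1$, and it has norm at most one. So $\mu\T u_s^\perp=(\mu-\hat\mu)\T u_s^\perp$ is conditionally sub-Gaussian with variance proxy $2\|\mu-\hat\mu\|_\infty^2$. Combining the two bounds,
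\begin{equation}\label{eq:zeta}
\zeta=\max_s|u_s\T\mu-(u_s\T e_s)Q_s|\qquad\text{satisfies}\qquad\E\zeta^2\le C\ell^2/n .
\end{equation}
Lemma~\ref{lem:align}, \eqref{eq:cone} and \eqref{eq:zeta} also hold for the sample without block $j$, and their bounds do not depend on $j$.

We need two more lemmas. The first shows that the cone generated by the $e_s$ nearly contains the posterior mean, unless the problem is easy.

\begin{lemma}\label{lem:approx}
Assume Conditions \ref{c:gauss}--\ref{c:dim}, and let $\iota_n=\E\min\{1,m(t_1)^2\}$.
\begin{enumerate}
\item[(a)] If $\liminf\iota_n>0$, then $Q_p\to\infty$ in probability.
\item[(b)] If $\iota_n\to0$, there is $w^\circ\ge0$ with $\sum_sw_s^\circ/a_s\le1$ and $\|\sum_sw_s^\circ e_s-\bar\mu\|=o_p(1)(1+\rho_n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The variable $t_l-m(t_l)$ is a conditional mean of a standard normal variable. So whp $\|\hat\mu-\bar\mu\|\le2\sqrt{p/n}$, and then
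\begin{equation}\label{eq:Qp}
Q_p\ge a_p-2\sqrt{p/n}.
\end{equation}
The density $f$ of $t_1$ is at most $\phi(0)$, so $\Pr\{t_1m(t_1)\ge c\}\ge c$. Hence whp $a_pQ_p=\hat\mu\T\bar\mu\ge cp/n$. Together with \eqref{eq:Qp}, this gives $Q_p\ge c\sqrt{p/n}$.

(b) For $t>0$ let
\[
\kappa(t)=m(t)/t,\qquad\Lambda(t)=\min\Big\{1,\sup_{0<t'\le t}\kappa(t')\Big\}.
\]
Set $w_s^\circ=a_s\{\Lambda(t_{(s)})-\Lambda(t_{(s+1)})\}$, with $\Lambda(t_{(p+1)})=0$. Then $\sum_sw_s^\circ/a_s\le1$, and $\sum_sw_s^\circ e_s$ has coordinates $\Lambda(|t_l|)\hat\mu_l$. It remains to bound $\Delta(t)=|\Lambda(t)t-m(t)|$.

The function $F=f/\phi=\int\cosh(\theta t)e^{-\theta^2/2}G_n(d\theta)$ satisfies $F'/F=m$, and $F'(t)/t$ is nondecreasing. Hence
\begin{equation}\label{eq:tweedie}
(\log f)'(t)=m(t)-t,\qquad \kappa(t')\le\kappa(t)e^{tm(t)}\quad(0<t'\le t).
\end{equation}
Since $2\Phi(-t)\min\{1,m(t)^2\}\le\iota_n$, we have $m(t)\to0$ for each fixed $t$. Fix $\eta\in(0,1/2)$ and a large $t_0\ge1+1/\eta$. For $t\le t_0$, \eqref{eq:tweedie} gives $\kappa\le\Lambda\le(1+\eta)\kappa$, so $\Delta\le\eta m$. For $t>t_0$, note that $\Lambda(t)$ lies between $\kappa(t)$ and $1$. There are three cases.

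If $|\kappa(t)-1|\le\eta$, then $\Delta(t)\le\eta t\le2\eta m(t)$.

If $\kappa(t)>1+\eta$, then $\Delta(t)=m(t)-t\ge\eta t_0$. On $[t,t+1]$ we have $(\log f)'\ge\Delta(t)-1$ and $m\ge1$. Thus
\[
\Delta(t)^2f(t)\le\Delta(t)^2e^{1-\Delta(t)}\min\{1,m(t+1)^2\}f(t+1).
\]

If $\kappa(t)<1-\eta$, use $\kappa(t')\le m(t)/(t-1)$ for $t'\in[t-1,t]$ and $\kappa(t')\le2m(t-1)$ for $t'\le t-1$. This gives $\Delta(t)\le\eta m(t)+2tm(t-1)$. On $[t-1,t]$ we have $(\log f)'\le1-\eta t$ and $m\le t$. Thus
\[
\{2tm(t-1)\}^2f(t)\le4t^4e^{1-\eta t}\min\{1,m(t-1)^2\}f(t-1).
\]

For $t_0$ large enough, it follows that $\Delta\le2\eta m+\Delta_1$, where $\E\Delta_1(|t_1|)^2\le\eta^2\iota_n$. By Chebyshev's inequality, whp $p\iota_n\le2n\rho_n^2+n$. By Markov's inequality, with probability at least $1-\eta-o(1)$,
\[
\Big\|\sum_sw_s^\circ e_s-\bar\mu\Big\|\le2\eta\rho_n+\{\eta(2\rho_n^2+1)\}^{1/2}.
\]
As $\eta$ is arbitrary, the proof is complete.
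\end{proof}

The second lemma shows that the folds share the geometry of the full sample, although they select different covariates.

\begin{lemma}\label{lem:folds}
Under Conditions \ref{c:gauss}--\ref{c:folds}, there is $\gamma_n\to0$ such that whp, for all $j$ and $s$,
\[
|a_s\fj-a_s|\le\gamma_na_s,\qquad|Q_s\fj-Q_s|\le\gamma_nQ_s+p^{-3}.
\]
\end{lemma}

\begin{proof}
Fix $j$, and write $t_l'=\sqrt n\,\hat\mu_l\fj$ and $m_l'=\sqrt n\,\bar\mu_l\fj$. The difference $t_l'-t_l$ is centred normal with variance at most $2/J$. So whp $|t_l'-t_l|\le\delta=C\sqrt{\ell/J}$ for all $j$ and $l$. Assume also \eqref{eq:order} and \eqref{eq:tail}.

Dropping the index $l$, the posterior without block $j$ is proportional to $e^{\psi}\nu$, where
\[
\psi(\theta)=\tfrac12(\theta-t)^2-\tfrac12(1-M_n/n)(\theta-t')^2 .
\]
We have $|\psi|\le1+(\theta-t)^2/16$ everywhere. On $|\theta-t|\le B$, we have $|\psi'|\le C\delta$ and $|\psi|\le CB\delta\to0$. By \eqref{eq:tail}, conditioning on this interval moves each of the two posterior means by at most $p^{-5}$. The conditioned means differ by $\mathrm{cov}_{\nu_B}(\theta,e^\psi)/\int e^\psi d\nu_B$, which is at most $C\delta\,\mathrm{var}(\nu_B)$ in absolute value. By \eqref{eq:var},
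\[
|m_l'-m(t_l)|\le\gamma\,m^+(t_l)+2p^{-5},\qquad\gamma=CB\delta\to0 .
\]
The functions $m\pm\gamma m^+$ are nondecreasing on $[0,\infty)$. So the same bounds hold after the absolute values are sorted:
\[
|t'_{(l)}-t_{(l)}|\le\delta,\qquad|m'_{(l)}-m(t_{(l)})|\le\gamma\,m^+(t_{(l)})+2p^{-5}.
\]
The first of these, with $na_s^2\ge cs$, gives $|a_s\fj-a_s|\le C\delta a_s$.

Since $m_l'$ is an odd nondecreasing function of $t_l'$, we have $na_s\fj Q_s\fj=\sum_{l\le s}t'_{(l)}m'_{(l)}$. With $t^+=\max(t,1)$, this differs from $na_sQ_s$ by at most
\[
C\gamma\sum_{l\le s}t_{(l)}^+m^+(t_{(l)})+4p^{-5}\sum_{l\le s}t_{(l)}^+ .
\]
The summands are nonincreasing in $l$, and $t_{(l)}^+=t_{(l)}$ for $l\le p/4$. So the first sum is at most $Cna_sQ_s$, and the second is at most $C\sqrt{pn}\,a_s$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:avg}]
Let $H(a,b)=\E(1-a-bg)_+$. This function is $1$-Lipschitz in each argument, and $R_n(\beta)=H(\beta\T\mu,\|\beta\|)$.

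\medskip\noindent\emph{Step 1: the validation noise.}
Write $z_i=\mu+g_i$. Let $\mathcal K_j=\{\hat\beta\fj(w):w\ge0,\ N\fj(w)\le1\}$ and
\[
\Omega_j=\sup_{b\in\R,\ \beta\in\mathcal K_j}\Big|\frac1{M_n}\sum_{i\in\mathcal A(j)}(b-g_i\T\beta)_+-\E_g(b-g\T\beta)_+\Big| .
\]
Condition on the data outside block $j$. By \eqref{eq:cone}, $\mathcal K_j$ has radius at most $R=1+\sqrt2\,\Gamma\fj$, and $\E_g\sup_{\mathcal K_j}|g\T\beta|\le C\ell$. By symmetrisation and contraction (Ledoux and Talagrand, 1991, Theorem 4.12), the supremum over $|b|\le b_0$ has mean at most $C(b_0+\ell)/\sqrt{M_n}$.

For $b<-b_0$, the empirical and population terms lie between $0$ and their values at $-b_0$, and $\E_g(-b_0-g\T\beta)_+\le R^2/b_0$. The case $b>b_0$ is handled in the same way through $(b-x)_+=b-x+(x-b)_+$. Taking $b_0=RM_n^{1/4}$ gives
\[
\E\Omega_j\le C(M_n^{-1/4}+\ell M_n^{-1/2})\to0 .
\]
By homogeneity, for every $w\ge0$ the mean hinge loss of $\hat\beta\fj(w)$ on block $j$ is within $\Omega_jN\fj(w)$ of its hinge risk.

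\medskip\noindent\emph{Step 2: a uniform expansion of the criterion.}
By Lemma~\ref{lem:folds}, whp the positive numbers $e_s\T e_{s'}$ change by factors $1+O(\gamma_n)$ when a block is removed. So $N\fj(w)=\{1+O(\gamma_n)\}N(w)$, uniformly in $w\ge0$ and $j$. Also $0\le1-u_s\T e_s\le\Gamma^2/2$. Thus \eqref{eq:cone}, \eqref{eq:zeta} and Lemma~\ref{lem:folds} give
\begin{align*}
|\mu\T\hat\beta\fj(w)-A(w)|&\le C\{(\Gamma\fj)^2+\gamma_n\}A(w)+C\sqrt\ell\,(\zeta\fj+p^{-3})N(w),\\
\big|\|\hat\beta\fj(w)\|-N(w)\big|&\le C(\Gamma\fj+\gamma_n)N(w).
\end{align*}
The random coefficients have means tending to zero uniformly in $j$, because $\ell^3/n\to0$. Averaging over $j$, we find $\delta_n=o_p(1)$ such that whp
\begin{equation}\label{eq:unif}
|\CV(w)-H\{A(w),N(w)\}|\le\delta_n\{A(w)+N(w)\}\qquad\text{for all }w\ge0 .
\end{equation}
For the full sample, \eqref{eq:cone} and \eqref{eq:zeta} give, uniformly in $w\ne0$,
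\begin{equation}\label{eq:snr}
\frac{\mu\T\hat\beta(w)}{\|\hat\beta(w)\|}=\{1+o_p(1)\}\frac{A(w)}{N(w)}+o_p(1).
\end{equation}

\medskip\noindent\emph{Step 3: the minimiser.}
Let $h(\sigma)=\min_{b\ge0}H(\sigma b,b)$ for $\sigma\ge0$. Since $H(\sigma b,b)\ge b\,\E(-\sigma-g)_+$, for each $K'$ we have
\begin{equation}\label{eq:coerc}
\sigma b+b\le C_{K'}H(\sigma b,b)\qquad(0\le\sigma\le K').
\end{equation}
So the minimum is attained, and $h$ is positive and continuous. We have $h(0)=1$. For $\sigma>0$, $h(\sigma)<1$ and the minimising $b$ is positive. Hence $h$ is strictly decreasing.

Fix $K>0$ and $\eta>0$, and let $\rho=\min(\rho_n,K)$. We claim that whp
\begin{equation}\label{eq:claim}
\rho<2\eta\qquad\text{or}\qquad A(\hat w)>(\rho-2\eta)N(\hat w).
\end{equation}
By passing to subsequences, we may assume that one of the two cases of Lemma~\ref{lem:approx} holds. Note that $v\T\bar\mu/\|v\|\ge\rho_n-2\|v-\bar\mu\|$ for $v\ne0$. So in either case, whp on $\{\rho\ge2\eta\}$, there is $w\ne0$ with $\sigma=A(w)/N(w)\ge\rho-\eta$.

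Let $K'=\max\{K,1/h(K)\}$. If $\sigma\le K'$, rescale $w$ so that $H\{A(w),N(w)\}=h(\sigma)$. If $\sigma>K'$, rescale it so that $A(w)=1$; then $H\{A(w),N(w)\}\le N(w)\le h(K)$. In both cases $A(w)+N(w)$ is bounded by a constant, and \eqref{eq:unif} gives
\[
\CV(\hat w)\le\CV(w)\le h(\rho-\eta)+o_p(1).
\]
If \eqref{eq:claim} fails, then \eqref{eq:unif} and \eqref{eq:coerc} give $\CV(\hat w)\ge\{1-o_p(1)\}h(\rho-2\eta)$. These bounds are whp incompatible, because $h(\sigma)-h(\sigma+\eta)$ is bounded away from zero on $[0,K]$. This proves \eqref{eq:claim}.

Since $A\ge0$, \eqref{eq:snr} and \eqref{eq:claim} give $\ER\{\hat\beta(\hat w)\}\le\Phi\{2\eta-\min(\rho_n,K)\}+o_p(1)$. Letting $\eta\to0$ and $K\to\infty$ yields the upper bound $\Phi(-\rho_n)+o_p(1)$. The matching lower bound follows from \eqref{eq:one}. The second assertion follows by bounded convergence and Lemma~\ref{lem:bayes}.
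\end{proof}

\subsection{Proof of Theorem \ref{thm:sel}}

We repeatedly use that $\Phi[-\{1+o(1)\}x]=\Phi(-x)+o(1)$ uniformly in $x$.

\begin{proof}[Proof of part (i)]
Let $\hat s$ maximise $Q_s$. By \eqref{eq:snr}, which does not use Condition~\ref{c:folds}, $\ER(\hat\beta_{\hat s})=\Phi(-Q_{\hat s})+o_p(1)$. The claim is then immediate in case (a) of Lemma~\ref{lem:approx}. It is also immediate on $\{\rho_n<1\}$, and, by \eqref{eq:Qp}, on $\{a_p>3\sqrt{p/n}\}$.

In the remaining case take $w^\circ$ from Lemma~\ref{lem:approx}(b). Then $N(w^\circ)=\{1+o_p(1)\}\rho_n$ and $A(w^\circ)=\{1+o_p(1)\}\rho_n^2$. The models with $a_s<1$ have total weight at most one. For the others, $\log a_s$ lies in $[0,T_0]$ with $T_0=L/2+2$, and
\[
e_s\T e_{s'}=e^{-|\log a_s-\log a_{s'}|}.
\]
Let $\varpi$ be half the sum of Lebesgue measure on $[0,T_0]$ and the unit masses at its two endpoints. It has total mass $1+T_0/2$, and $\int e^{-|x-x'|}\varpi(dx')=1$ for all $x\in[0,T_0]$. The Cauchy--Schwarz inequality for the positive definite kernel $e^{-|x-x'|}$ gives $\sum_{a_s\ge1}w_s^\circ\le N(w^\circ)\sqrt{1+T_0/2}$. Therefore
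\[
Q_{\hat s}\ge\frac{A(w^\circ)}{\sum_sw_s^\circ}\ge\frac{A(w^\circ)}{1+N(w^\circ)\sqrt{2+L/4}}
=\{1+o_p(1)\}\frac{2\rho_n}{\sqrt L}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of part (ii)]
Take $G_n$ from \eqref{eq:prior}. Note that $\epsilon\le C\sqrt L\,e^{-T^2}$.

\medskip\noindent\emph{Step 1: the posterior mean.}
Let $F=f/\phi$ as before, so that $m=F'/F$. Let $\Theta\sim N(t/2,1/2)$. Completing the square gives, for $t\ge0$,
\[
F'(t)=\frac{\epsilon e^{t^2/4}}{\sqrt2}\,\E\{\mathrm{sign}(\Theta)|\Theta|^{1/2}\mathbf 1(d\le|\Theta|\le T-d)\},
\qquad 1-\epsilon\le F(t)\le1+\epsilon e^{t^2/4}.
\]
Let $I=[d,2T-d]$. On $I$ we have $\epsilon e^{t^2/4}\le C\sqrt L\,e^{-Td/2}$, so $F\to1$ uniformly. Hence there is a number $c_n\to1$ such that
\[
m(t)\le\tilde m(t)=\tfrac12c_n\epsilon\sqrt t\,e^{t^2/4}\le CLe^{-Td/2}\qquad(t\in I).
\]
Moreover, $m/\tilde m\to1$ uniformly on $[3d,2T-3d]$. It follows that
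\[
\frac pn\,\E\{m(t_1)^2\mathbf 1(|t_1|\in I)\}
=\{1+o(1)\}\frac{2p}n\,\frac{\epsilon^2}{4\sqrt{2\pi}}\int_0^{2T}t\,dt=\{1+o(1)\}r_n^2 .
\]
For $t\ge0$ outside $I$, the point $t/2$ is at distance at least $d/2$ from the support of the slab. The Gaussian tail bound for $\Theta$ gives
\begin{equation}\label{eq:outside}
\frac pn\,\E\{m(t_1)^2\mathbf 1(|t_1|\notin I)\}\le C\frac pn\epsilon^2Te^{-d^2/4}\to0 .
\end{equation}
By Chebyshev's and Markov's inequalities, $\rho_n/r_n\to1$ in probability. Finally, since $\tilde m'/\tilde m\ge t/2$,
\begin{equation}\label{eq:power}
\frac pn\,f(t)\le\{1+o(1)\}\frac{r_n^2}L\,\frac{\tilde m'(t)}{\tilde m(t)^3}\qquad\text{uniformly on }I .
\end{equation}

\medskip\noindent\emph{Step 2: eliminating the subset.}
For $\beta\neq0$ of the form \eqref{eq:sel},
\[
\Big(\frac{\beta\T\bar\mu}{\|\beta\|}\Big)_+^2=\max_{x\ge0}\big(2x\beta\T\bar\mu-x^2\|\beta\|^2\big)
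\le\sup_{\alpha\in\R^n}\frac1n\sum_{l=1}^p\{2m(t_l)b_l-b_l^2\}_+,\qquad b_l=\sum_i\alpha_iz_{il}.
\]
The right side does not involve $S$. The $l$th summand is at most $m(t_l)^2$, so by \eqref{eq:outside} the terms with $|t_l|\notin I$ contribute $o_p(1)$.

The remaining terms are functions, indexed by $\alpha$, of the $p$ independent and identically distributed columns $(z_{1l},\dots,z_{nl})$. For $0\le x<m^2$, the inequality $2mb-b^2>x$ says that $|b-m|<\sqrt{m^2-x}$. This is a pair of inequalities linear in $\alpha$. The class is therefore VC-subgraph of index $O(n)$, with envelope $m(t)^2\mathbf 1(|t|\in I)$.

For a VC-subgraph class of index $V$ with envelope $U$, the supremum of the centred sum over $p$ observations has mean at most $C(pV\E U^2)^{1/2}$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). After division by $n$, this bound is at most $Cr_n\max_Im\le CL^2e^{-Td/2}\to0$. So the sum may be replaced by its expectation, uniformly in $\alpha$.

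\medskip\noindent\emph{Step 3: the expectation.}
Splitting $\alpha$ into a multiple of $\mathbf 1$ and an orthogonal part gives $b_1=at_1+\sigma g$, where $a\in\R$, $\sigma\ge0$ and $g$ is independent of $t_1$. By symmetry, $m\le\tilde m$ and \eqref{eq:power}, the expectation is at most $\{2+o(1)\}(r_n^2/L)\,\Upsilon$, where
\[
\Upsilon=\E_g\int_I(2\tilde mb-b^2)_+\frac{\tilde m'}{\tilde m^3}\,dt,\qquad b=at+\sigma g .
\]
We show that $\Upsilon\le2+o(1)$ uniformly in $(a,\sigma)$. The integrand vanishes unless $b>0$.

First consider $b>|a|$. For fixed $g$ this condition defines an interval of $t$. On it, $x=b/\tilde m$ satisfies
\[
-\frac{x'}x\ge\frac{\tilde m'}{\tilde m}-1\ge\Big(1-\frac2d\Big)\frac{\tilde m'}{\tilde m}.
\]
The integrand equals $(2x-x^2)_+\tilde m'/\tilde m$. So this part of $\Upsilon$ is at most
\[
(1-2/d)^{-1}\int_0^2(2-x)\,dx=2+o(1).
\]

Now consider $0<b\le|a|$, which requires $a\neq0$ and $\sigma>0$. For $t\in I$, such values are at distance at least $|a|(d-1)$ from the mean $at$. The density of $b$ there is at most $1/\{|a|(d-1)\}$, whatever $\sigma$ is. Also $\int_0^\infty(2yv-v^2)_+y^{-3}dy=2$ for every $v>0$. By Fubini's theorem, this part of $\Upsilon$ is at most $2/(d-1)\to0$.

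We have shown that
\begin{equation}\label{eq:selbound}
\sup_{S,\alpha}\frac{\beta\T\bar\mu}{\|\beta\|}\le\{2+o(1)\}\frac{r_n}{\sqrt L}+o_p(1).
\end{equation}
Whatever its intercept, a linear classifier has $\ER\ge\Phi\{-(\beta\T\mu/\|\beta\|)_+\}$, and $\ER=1/2$ if $\beta=0$. The result follows from \eqref{eq:one}, \eqref{eq:selbound} and $\rho_n/r_n\to1$.
\end{proof}

\subsection{Proof of Proposition \ref{prop}}

(i) Here the right side of \eqref{eq:selbound} is $o_p(1)$. Each $e_s$ has the form \eqref{eq:sel}, and so does each combination of $e_1,\dots,e_n$. Hence $\max_sQ_s=o_p(1)$, and $A(w)\le o_p(1)N(w)$ uniformly over $w$ supported on $s\le n$.

For $w\in\mathcal W$, split $\sum_sw_s\hat\beta_s$ into the part $\beta'$ with $s\le n$ and the remainder $\beta''$. By \eqref{eq:snr}, $\mu\T\beta'\le o_p(1)\|\beta'\|$. By Lemma~\ref{lem:align} and \eqref{eq:zeta}, both $\|\beta''\|$ and $\mu\T\beta''$ are $o_p(1)$. So, uniformly in $w$,
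\[
R_n(\beta'+\beta'')\ge h\{o_p(1)\}-o_p(1)=1-o_p(1).
\]
Taking $\beta'=0$ and $\beta''=\hat\beta_p$ shows that $R_n(\hat\beta_p)\to H(0,0)=1$ in probability.

(ii) Let $\varkappa=1-M_n/n$, which is bounded away from $0$ and $1$. The standardised mean of the reduced sample is $N(\sqrt\varkappa\,\theta,1)$. Let $F_\varkappa\phi$ be its marginal density and $m_\varkappa$ the posterior mean of $\theta$. Then $F_\varkappa\ge1/2$, and
\[
|m_\varkappa(t)|F_\varkappa(t)\le\epsilon\int|\theta|^{1/2}e^{\sqrt\varkappa\,\theta t-\varkappa\theta^2/2}\phi(\theta)\,d\theta
\le C\epsilon(1+|t|)e^{\varkappa t^2/(2+2\varkappa)} .
\]
Since $\varkappa/(1+\varkappa)$ stays below $1/2$, we get $\E m_\varkappa^2\le C_J\epsilon^2$. The squared norm of the posterior mean of $\mu$ thus has expectation at most $C_Jr_n^2/L\to0$. Lemma~\ref{lem:bayes}, applied to the reduced sample, completes the proof. \qed

\section*{References}
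\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ambroise, C. and McLachlan, G. J. (2002). Selection bias in gene extraction on the basis of microarray gene-expression data. \emph{Proc. Natl. Acad. Sci. USA} 99.

Ando, T. and Li, K.-C. (2014). A model-averaging approach for high-dimensional regression. \emph{J. Amer. Statist. Assoc.} 109.

Bennett, K. P. and Bredensteiner, E. J. (2000). Duality and geometry in SVM classifiers. \emph{Proc. ICML}.

Breiman, L. (1996). Stacked regressions. \emph{Machine Learning} 24.

B\"uhlmann, P. and van de Geer, S. (2011). \emph{Statistics for High-Dimensional Data}. Springer.

Carmichael, I. and Marron, J. S. (2017). Geometric insights into support vector machine behavior using the KKT conditions. arXiv:1704.00767.

Claeskens, G., Croux, C. and Van Kerckhoven, J. (2008). An information criterion for variable selection in support vector machines. \emph{J. Mach. Learn. Res.} 9.

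Cui, G. and Yang, Y. (2026). Model selection and averaging: signal strength, ordering, and oracle risks. arXiv:2611.29189.

Dicker, L. H. and Zhao, S. D. (2016). High-dimensional classification via nonparametric empirical Bayes and maximum likelihood inference. \emph{Biometrika} 103.

Donoho, D. and Jin, J. (2009). Feature selection by higher criticism thresholding achieves the optimal phase diagram. \emph{Phil. Trans. R. Soc. A} 367.

Efron, B. (2009). Empirical Bayes estimates for large-scale prediction problems. \emph{J. Amer. Statist. Assoc.} 104.

Fan, J. and Fan, Y. (2008). High-dimensional classification using features annealed independence rules. \emph{Ann. Statist.} 36.

Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.} 50.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. \emph{Lecture Notes in Math.} 1317. Springer.

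Greenshtein, E. and Park, J. (2009). Application of non parametric empirical Bayes estimation to high dimensional classification. \emph{J. Mach. Learn. Res.} 10.

Guyon, I., Weston, J., Barnhill, S. and Vapnik, V. (2002). Gene selection for cancer classification using support vector machines. \emph{Machine Learning} 46.

Hall, P., Marron, J. S. and Neeman, A. (2005). Geometric representation of high dimension, low sample size data. \emph{J. R. Statist. Soc. B} 67.

Hansen, B. E. (2007). Least squares model averaging. \emph{Econometrica} 75.

Ingster, Y. I., Pouet, C. and Tsybakov, A. B. (2009). Classification of sparse high-dimensional vectors. \emph{Phil. Trans. R. Soc. A} 367.

Jin, J. (2009). Impossibility of successful classification when useful features are rare and weak. \emph{Proc. Natl. Acad. Sci. USA} 106.

Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

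Liu, J., Zhu, R., Fu, S., Zou, J. and Zou, G. (2026). Model averaging for density-convoluted support vector machines. arXiv:2612.14809.

Ng, A. Y. (2004). Feature selection, $L_1$ vs.\ $L_2$ regularization, and rotational invariance. \emph{Proc. ICML}.

Peng, J. and Yang, Y. (2022). On improvability of model selection by model averaging. \emph{J. Econometrics} 229.

Priv\'e, F., Vilhj\'almsson, B. J., Aschard, H. and Blum, M. G. B. (2019). Making the most of clumping and thresholding for polygenic scores. \emph{Amer. J. Hum. Genet.} 105.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Wan, Z., Fang, F. and Jiang, B. (2025). High-dimensional model averaging via cross-validation. arXiv:2506.08451.

Warmuth, M. K. and Vishwanathan, S. V. N. (2005). Leaving the span. \emph{Proc. COLT}.

Yuan, C., Ying, C., Yu, Z. and Fang, F. (2021). Optimal model averaging of support vector machines in diverging model spaces. arXiv:2112.12961.

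Zhang, X., Wu, Y., Wang, L. and Li, R. (2016). A consistent information criterion for support vector machines in diverging model spaces. \emph{J. Mach. Learn. Res.} 17.

Zhu, J., Rosset, S., Hastie, T. and Tibshirani, R. (2004). 1-norm support vector machines. \emph{Advances in Neural Information Processing Systems} 16.

Zou, J., Yuan, C., Zhang, X., Zou, G. and Wan, A. T. K. (2021). Model averaging for support vector machine by cross-validation. arXiv:2112.14578.
\endgroup

\end{document}
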